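\documentclass[11pt]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\newcommand{\X}{\mathscr X}
\newcommand{\Y}{\mathscr Y}
\newcommand{\pr}{\mathscr P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gcover}{\textsc{GrowingCover}}
\newcommand{\gnewton}{\textsc{GrowingNewton}}
\newcommand{\scover}{\textsc{SpecialistCover}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{Efficient convex aggregation of a growing number of experts}
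\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sequential prediction when experts enter over time and the benchmark is the best fixed weight vector, renormalized at each round over the experts that are present. In portfolio selection, this is the best constant rebalanced portfolio in a market with new listings. Renormalization destroys convexity, and known efficient methods have a regret that is either quadratic in the number $M$ of experts or polynomial in the horizon $T$. We show that the loss of the benchmark is NP-hard to approximate, even within $T^{1-\eps}$. Nevertheless, we give an anytime, polynomial-time algorithm with regret $\frac1\eta\{(M-1)\log(T+M)+1\}$ for every $\eta$-exp-concave loss, with no bound on the gradients. Its leading term is that of Cover's universal portfolio for a fixed set of experts. The algorithm rests on a ``hindsight trick'': a new expert is credited with the past record of the best mixture so far. We then let experts leave and return arbitrarily. Up to a logarithmic factor, an entry costs a constant, and a departure costs the number of active experts times the share that the benchmark puts on those who leave. The second cost disappears with unlimited computation. Under a hardness hypothesis for sparse PCA, efficient algorithms cannot avoid it.
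\end{abstract}

\section{Introduction}

A learner who aggregates forecasts may compare itself with the best expert or with the best convex combination of experts. The second goal is much more demanding, because a combination can beat each of its components by an amount linear in time. For a fixed set of $M$ experts and an exp-concave loss, it is also well understood: the universal portfolio of \citet{cover} has regret $O(M\log T)$ after $T$ rounds, this order is optimal \citep{oc98}, and it can be reached in polynomial time \citep{kv,hak}.

In practice the set of experts is seldom fixed. \citet{mm} showed how to admit new experts at any time, efficiently and with tight regret bounds, against comparators that follow a single expert at each round. They left the extension to online convex optimization for future work. The basic question in that direction is whether one can still compete with the best \emph{combination} of experts.

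The meaning of a fixed combination of a varying set of experts goes back to \citet{fss}: each expert has a fixed weight, and the weights are renormalized over the experts that are present. This benchmark is used in forecasting \citep{devaine}, and it is what a constant rebalanced portfolio becomes when assets get listed and delisted. Its loss, however, is not a convex function of the weights. One can restore convexity by restarting at each entry, but this learns the relative weights of the old experts again every time, for a total regret of order $M^2\log T$.

In this paper, we show that nothing has to be learned twice. We obtain Cover's leading term for a growing set of experts, in polynomial time, although the best weights are NP-hard to compute in hindsight. We then treat arbitrary patterns of activity, and find that entries and departures behave differently. Statistically, the regret is $O(M\log (MT))$ whatever the pattern. Computationally, new experts are free, while departures have a price, which we bound from above and (conditionally) from below.

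\paragraph{Related work.}
The bounds of \citet{fss} and \citet{devaine} against renormalized combinations control a \emph{weighted} regret, in which each round is multiplied by the total weight that the comparator gives to the active experts. For a growing set, these multipliers may be exponentially small during most of the game. Our bounds have no multipliers. Rankings of sleeping experts \citep{kleinberg} are limits of renormalized combinations. Competing with them is as hard as agnostic learning of disjunctions for general activity patterns \citep{ks}, but is tractable when experts only leave \citep{dying}.

A renormalized combination can also be treated as a moving comparator. Adaptive regret bounds \citep{hs09} then give $O(M^2\log T)$, like restarting. Bounds in terms of path length \citep{mirror,zhang26} grow polynomially with $T$. To our knowledge, these are the best guarantees available for efficient algorithms. Fast portfolio algorithms such as that of \citet{jog} address a fixed set of assets. A computational gap for a different class of moving comparators was recently found by \citet{assos}.

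Our constructions borrow several ideas. Completing the record of an absent expert with the learner's own forecasts is the ``abstention trick'' of \citet{cv}. In the branching model of \citet{gofer}, a new expert inherits the record of a parent given by the environment; our algorithm chooses the parent, and chooses it among mixtures. Unnormalized priors for growing sets come from \citet{mm}. Finally, our lower bound for departures builds on the link between sparse regression and negatively spiked sparse PCA \citep{bdt,kkmr}.

\paragraph{Outline.}
Section~\ref{sec:overview} describes the setting and summarizes the bounds. Section~\ref{sec:prelim} recalls the universal portfolio. Section~\ref{sec:growing} introduces the hindsight trick and applies it to a growing set of experts. Section~\ref{sec:spec} combines it with the abstention trick to allow departures, and Section~\ref{sec:limits} gives the hardness results. Proofs that are not in the text are in the appendices.

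\section{Overview of the results}
\label{sec:overview}

Let $\ell:\X\times\Y\to\R$ be a loss function, with $\X$ convex. At round $t\geq1$, the learner is shown a finite nonempty set $A_t$ of \emph{active} experts and their forecasts $x_{i,t}\in\X$, $i\in A_t$. It chooses a probability vector $\bm v_t$ on $A_t$ and predicts $x_t=\sum_i v_{i,t}\,x_{i,t}$. The signal $y_t$ is then revealed. Active sets, forecasts and signals are arbitrary, and none of them is known in advance. We let $M_t=|A_1\cup\dots\cup A_t|$, and say that the set of experts is \emph{growing} if $A_t=\{1,\dots,M_t\}$ for all $t$.

\paragraph{Notations.}
We write $\pr(A)$ for the simplex over $A$, and $\pr_M$ when $A=\{1,\dots,M\}$. For $\bm p\in\pr(A_t)$, let $\ell_t(\bm p)=\ell(\sum_i p_i\,x_{i,t},y_t)$. A \emph{weight vector} $\bm u$ assigns a positive number to each expert. We set $u(A)=\sum_{i\in A}u_i$ and $\bm u^A=(u_i/u(A))_{i\in A}$. The regret with respect to $\bm u$ is
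\[
L_T-L_T(\bm u)=\sum_{t=1}^T\ell_t(\bm v_t)-\sum_{t=1}^T\ell_t(\bm u^{A_t}).
\]
Running times count arithmetic operations and evaluations of subgradients of $\ell_t$.

\paragraph{Loss function.}
Our only standing condition is the following.

\begin{assumption}\label{ass:exp}
For a known $\eta>0$, the map $x\mapsto e^{-\eta\,\ell(x,y)}$ is concave on $\X$ for each $y\in\Y$.
\end{assumption}

\begin{rem}
This covers the square loss on $[-1,1]$, with $\eta=1/8$. It also covers the \emph{portfolio game}, where $\ell_t(\bm p)=-\log\ip{\bm p}{\bm r_t}$ for a vector $\bm r_t$ of positive returns and $\eta=1$. Prediction under the logarithmic loss is a special case of the portfolio game.
\end{rem}

\paragraph{Growing experts.}
For a growing set, algorithm \gcover{} guarantees, for every $T$ and every $\bm u$ (Theorem~\ref{thm:growing}),
\begin{equation}\label{eq:ov1}
L_T-L_T(\bm u)\leq\frac{M_T-1}{\eta}\,\log(T+M_T).
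\end{equation}
It has a randomized polynomial-time implementation, which adds $1/\eta$ to the bound. In the portfolio game, \eqref{eq:ov1} is optimal up to a constant factor when $M_T\leq T^{1-\eps}$ for a fixed $\eps>0$, and up to a factor $2+o(1)$ when $M_T=T^{o(1)}$ (Appendix~\ref{ap:info}). For bounded gradients, the deterministic algorithm \gnewton{} has a regret of the same order and stores only a matrix and a vector (Theorem~\ref{thm:newton}).

\paragraph{Arbitrary active sets.}
Let $m_t=|A_t\setminus A_{t-1}|$, with $A_0=\emptyset$. For $t\geq2$, let $\theta_t=u(A_{t-1}\setminus A_t)/u(A_{t-1})$ be the share of the comparator held by the experts who leave just before round $t$. Define
\begin{equation}\label{eq:ED}
E_T=\sum_{t=1}^Tm_t,\qquad D_T(\bm u)=\sum_{t=2}^T\theta_t\,|A_t|.
\end{equation}
Algorithm \scover{}, which also has a polynomial-time implementation, guarantees for every $T$ and $\bm u$ (Theorem~\ref{thm:spec})
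\begin{equation}\label{eq:ov2}
L_T-L_T(\bm u)\leq\frac{3E_T+2D_T(\bm u)}{\eta}\,\log(T+M_T).
\end{equation}
For example, suppose that each expert enters once and leaves at most once, so that $E_T=M_T$. Suppose also that the comparator never gives an expert a share above $C/|A_t|$. Then $\theta_t|A_t|\leq C\,|A_{t-1}\setminus A_t|+m_t$, hence $D_T(\bm u)\leq(C+1)M_T$. The order of \eqref{eq:ov1} therefore persists against diversified portfolios in a market with both listings and delistings.

\paragraph{Computational limits.}
Two negative results complete the picture.

\smallskip\noindent{\bf (a) The benchmark.}
Even for a growing set, approximating $\inf_{\bm u}L_T(\bm u)$ within $T^{1-\eps}$ is NP-hard (Theorem~\ref{thm:np}). This rules out the usual route to \eqref{eq:ov1}, which is to run exponential weights over the comparison class.

\smallskip\noindent{\bf (b) Departures.}
Consider $M$ experts, all present at the start, who leave in at most $\sqrt M$ batches over a horizon $T\leq M^4$. With unlimited computation the regret is $O(M\log M)$, whereas \eqref{eq:ov2} gives $O(M^{3/2}\log M)$. Under Assumption~\ref{ass:pca}, no efficient algorithm improves the exponent $3/2$ (Theorem~\ref{thm:depart}).

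\section{Preliminary: the universal portfolio}
\label{sec:prelim}

We use two classical facts, whose short proofs are recalled in Appendix~\ref{ap:prelim}. The first reduces any exp-concave loss to the portfolio game. The function $\ell_t$ is convex, so it has a subgradient at every point with positive coordinates. We denote by $\bm e_i$ the vertices of the simplex.

\begin{lemma}\label{lem:lin}
Let $\bm g_t$ be a subgradient of $\ell_t$ at $\bm v_t$, and define returns by
\begin{equation}\label{eq:returns}
r_{i,t}=1+\eta\,\ip{\bm g_t}{\bm v_t-\bm e_i},\qquad i\in A_t.
\end{equation}
Then $r_{i,t}>0$, $\ip{\bm v_t}{\bm r_t}=1$, and $\eta\,(\ell_t(\bm v_t)-\ell_t(\bm p))\leq\log\ip{\bm p}{\bm r_t}$ for every $\bm p\in\pr(A_t)$.
\end{lemma}

A \emph{table} is a matrix $\bm R$ with positive entries, with one row per round and one column per expert. If $\bm R$ has $M$ columns, we define the wealth of $\bm p\in\pr_M$, the total wealth, and the universal portfolio by
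\begin{equation}\label{eq:cover}
W_{\bm R}(\bm p)=\prod_s(\bm R\bm p)_s,\qquad
Z(\bm R)=\int_{\pr_M}W_{\bm R}(\bm p)\,d\bm p,\qquad
\bm q(\bm R)=\frac1{Z(\bm R)}\int_{\pr_M}\bm p\,W_{\bm R}(\bm p)\,d\bm p.
\end{equation}
Here $d\bm p=dp_2\cdots dp_M$, which is a unit point mass if $M=1$. We do \emph{not} normalize this measure, so a table with no rows has $Z(\bm R)=1/(M-1)!$. All coordinates of $\bm q(\bm R)$ are positive.

\begin{proposition}[\citealp{cover,co96}]\label{prop:cover}
Appending a row $\bm r$ to a table $\bm R$ multiplies $Z(\bm R)$ by $\ip{\bm q(\bm R)}{\bm r}$. Moreover, if $\bm R$ has $T$ rows and $M$ columns, then
\[
\max_{\bm p\in\pr_M}W_{\bm R}(\bm p)\leq\frac{(T+M-1)!}{T!}\,Z(\bm R).
\]
\end{proposition}

\section{Growing experts and convex combinations: the ``hindsight trick''}
\label{sec:growing}

When an expert enters, the table needs a new column, and we are free to invent it. Two requirements compete. The invented record must be good enough that a comparator loses no past wealth by moving weight to the newcomer. It must also be poor enough that the total wealth does not increase. We show that one choice meets both requirements, and then derive the algorithms.

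\subsection{Extending a table: generic result}

We give the newcomers the returns that the best portfolio in hindsight would have earned. The tolerance $\eps$ below is only needed for the implementation.

\begin{lemma}\label{lem:hindsight}
Let $\bm R$ be a table with $M$ columns, let $\eps\geq0$, and let $\bm p^\star\in\pr_M$ satisfy $W_{\bm R}(\bm p^\star)\geq e^{-\eps}\max W_{\bm R}$. Let $\bm R'$ be obtained by appending $m$ columns equal to $\bm R\bm p^\star$. Then:
\begin{itemize}
\item[(i)] $W_{\bm R'}\big((1-\lambda)\bm p,\lambda\bm p'\big)\geq e^{-\eps}\,W_{\bm R}(\bm p)$ for all $\bm p\in\pr_M$, $\bm p'\in\pr_m$ and $\lambda\in[0,1]$;
\item[(ii)] $Z(\bm R')\leq Z(\bm R)$.
\end{itemize}
\end{lemma}

\begin{proof}
By construction, and since $W_{\bm R}$ is log-concave,
\[
W_{\bm R'}\big((1-\lambda)\bm p,\lambda\bm p'\big)
=W_{\bm R}\big((1-\lambda)\bm p+\lambda\bm p^\star\big)
\geq W_{\bm R}(\bm p)^{1-\lambda}\,W_{\bm R}(\bm p^\star)^{\lambda}
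\geq e^{-\eps}\,W_{\bm R}(\bm p).
\]
For (ii), we may append the columns one at a time, padding $\bm p^\star$ with zeros, so assume $m=1$. The parametrization $(\bm p,\lambda)\mapsto((1-\lambda)\bm p,\lambda)$ of $\pr_{M+1}$ has Jacobian $(1-\lambda)^{M-1}$. For fixed $\lambda<1$, the homothety $\bm p\mapsto(1-\lambda)\bm p+\lambda\bm p^\star$ has the same Jacobian, and its image $S_\lambda$ is contained in $\pr_M$. Hence
\[
Z(\bm R')=\int_0^1(1-\lambda)^{M-1}\!\int_{\pr_M}\!W_{\bm R}\big((1-\lambda)\bm p+\lambda\bm p^\star\big)\,d\bm p\,d\lambda
=\int_0^1\!\int_{S_\lambda}\!W_{\bm R}(\bm p)\,d\bm p\,d\lambda\leq Z(\bm R).\qedhere
\]
\end{proof}

\begin{rem}
The abstention trick would fill the new columns with the learner's own returns, which equal $1$ under \eqref{eq:returns}. Log-concavity would then give only $W_{\bm R}(\bm p)^{1-\lambda}$ in (i). Past regret would be discounted by $1-\lambda$ at every entry, which is where the multipliers of the weighted bounds come from.
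\end{rem}

\subsection{Application to a growing set of experts: \gcover}

We state the algorithm for the portfolio game. For a general loss, the learner plays $\bm v_t=\bm q_t$ and feeds the algorithm the returns \eqref{eq:returns}.

\begin{algorithm}[ht]
\caption{\gcover: universal portfolio with records completed in hindsight}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Let $\bm R$ be the table with $M_1$ columns and no rows.
\FOR{$t=1,2,\dots$}
\IF{$t\geq2$ and $M_t>M_{t-1}$}
\STATE Find a maximizer $\bm p^\star$ of $W_{\bm R}$, and append to $\bm R$ one column $\bm R\bm p^\star$ for each new expert.
\ENDIF
\STATE Output the portfolio $\bm q_t=\bm q(\bm R)$.
\STATE Receive the returns $\bm r_t$, and append them to $\bm R$ as a new row.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:growing}
For any growing set of experts, any positive returns, any $T\geq1$ and any weight vector $\bm u$, algorithm \gcover{} satisfies
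\begin{equation}\label{eq:growing}
\sum_{t=1}^T\log\frac{\ip{\bm u^{A_t}}{\bm r_t}}{\ip{\bm q_t}{\bm r_t}}
\leq\log\frac{(T+M_T-1)!}{T!\,(M_1-1)!}\leq(M_T-1)\log(T+M_T).
\end{equation}
Consequently, the regret bound \eqref{eq:ov1} holds for every loss satisfying Assumption~\ref{ass:exp}.
\end{theorem}

\begin{proof}
Let $\bm R_t$ be the table at the end of round $t$. We claim that
\[
W_{\bm R_t}(\bm u^{A_t})\geq\prod_{s=1}^t\ip{\bm u^{A_s}}{\bm r_s}
\qquad\text{and}\qquad
Z(\bm R_t)\leq\frac1{(M_1-1)!}\prod_{s=1}^t\ip{\bm q_s}{\bm r_s}.
\]
Both are equalities for $t=1$. If experts enter at round $t\geq2$, then $\bm u^{A_t}=((1-\lambda)\bm u^{A_{t-1}},\lambda\bm p')$ with $\lambda=u(A_t\setminus A_{t-1})/u(A_t)$ and $\bm p'=\bm u^{A_t\setminus A_{t-1}}$. By Lemma~\ref{lem:hindsight} with $\eps=0$, appending the columns does not decrease the first left-hand side and does not increase the second. Appending the row $\bm r_t$ then multiplies them by $\ip{\bm u^{A_t}}{\bm r_t}$ and $\ip{\bm q_t}{\bm r_t}$ respectively. This proves the claim by induction. Inequality \eqref{eq:growing} follows by applying Proposition~\ref{prop:cover} to $\bm R_T$, and \eqref{eq:ov1} follows from Lemma~\ref{lem:lin}.
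\end{proof}

If no expert enters after the first round, the middle term of \eqref{eq:growing} is exactly the classical bound $\log\binom{T+M_1-1}{M_1-1}$. In general, the algorithm only ever maximizes or averages the log-concave function $W_{\bm R}$. This gives the following result, proved in Appendix~\ref{ap:poly}.

\begin{proposition}\label{prop:poly}
For every $\delta\in(0,1)$, \gcover{} has a randomized implementation that spends time polynomial in $t$, $M_t$ and $\log(1/\delta)$ on round $t$, and outputs portfolios with positive coordinates. With probability at least $1-\delta$, it satisfies \eqref{eq:growing} up to an additive $1$ for all $T$ and $\bm u$, even if the returns are chosen adaptively.
\end{proposition}

\subsection{A deterministic algorithm for bounded gradients: \gnewton}

The polynomial in Proposition~\ref{prop:poly} has a high degree, as it does for a fixed set of experts. With bounded gradients, the same trick applies to the much cheaper Online Newton Step of \citet{hak}, where the current iterate plays the role of $\bm p^\star$.

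Suppose that each $\ell_t$ has at every point a subgradient $\bm g$ with $\eta\,|g_i-g_j|\leq G$ for all $i,j$, and let $\beta=1/(1+G)$. Algorithm \gnewton{} keeps a probability vector $\bm v$ and a positive definite matrix $\bm H$. It starts from expert $1$ alone, with $\bm v=(1)$ and $\bm H=(1)$. Every other expert is inserted when it enters, by
\begin{equation}\label{eq:insert}
\bm H\leftarrow\begin{pmatrix}\bm H&\bm H\bm v\\ \bm v^\top\bm H&\bm v^\top\bm H\bm v+1\end{pmatrix},
\qquad \bm v\leftarrow(\bm v,0).
\end{equation}
At round $t$, the algorithm plays $\bm v_t=\bm v$ and computes $\bm z=\bm r_t-\bm 1$ from \eqref{eq:returns}. It sets $\bm H\leftarrow\bm H+\beta\bm z\bm z^\top$, and then replaces $\bm v$ with the projection of $\bm v+\bm H^{-1}\bm z$ onto the simplex in the norm $\|\bm x\|_{\bm H}=(\bm x^\top\bm H\bm x)^{1/2}$.

\begin{theorem}\label{thm:newton}
For any growing set of experts, any $T\geq1$ and any $\bm u$, algorithm \gnewton{} satisfies
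\[
L_T-L_T(\bm u)\leq\frac{M_T}{2\eta}\big\{1+(1+G)\log(M_T+GT)\big\}.
\]
It uses $O(M_t^2)$ memory. An entry takes $O(M_t^2)$ time, and a round takes $O(M_t^2)$ time plus one projection.
\end{theorem}

The proof is in Appendix~\ref{ap:newton}.

\section{Combining growing experts and specialists}
\label{sec:spec}

We now allow arbitrary active sets. For $a\leq t$, let $A_{a,t}=A_a\cup\dots\cup A_t$. From any starting time $a$, the sets $A_{a,t}$ are growing. We can therefore run \gcover{} on them, using the hindsight trick for the rounds before an expert first appears and the abstention trick for its later absences.

\subsection{Specialists: generic result}

Algorithm \scover{} starts one such copy at each round. The copies are themselves aggregated as a growing set, with the uniform unnormalized prior of \citet{mm}. Round $t$ runs $t$ copies.

\begin{algorithm}[ht]
\caption{\scover: convex aggregation for arbitrary active sets}
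\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Start copy number $t$ of \gcover{}, with wealth $w_{t,t}=1$.
\STATE For each $a\leq t$, obtain from copy $a$ a portfolio $\bm q_{a,t}\in\pr(A_{a,t})$.
\STATE Play the vector $\bm v_t\in\pr(A_t)$ with $v_{i,t}$ proportional to $\sum_{a\leq t}w_{a,t}\,q_{a,t}(i)$.
\STATE Define $r_{i,t}$ by \eqref{eq:returns} for $i\in A_t$, and set $r_{i,t}=1$ for $i\notin A_t$.
\STATE Give these returns to every copy, and set $w_{a,t+1}=w_{a,t}\ip{\bm q_{a,t}}{\bm r_t}$ for $a\leq t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Fix $T$ and $\bm u$. Write $\rho_t=\eta\,(\ell_t(\bm v_t)-\ell_t(\bm u^{A_t}))$, $\Lambda=\log(T+M_T)$, and $\kappa_{a,t}=u(A_t)/u(A_{a,t})\in(0,1]$.

\begin{proposition}\label{prop:interval}
Algorithm \scover{} satisfies $\sum_{t=a}^b\kappa_{a,t}\,\rho_t\leq|A_{a,b}|\,\Lambda$ for all $1\leq a\leq b\leq T$.
\end{proposition}

\begin{proof}
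Round $t$ changes the total wealth of the copies by $\sum_{i\in A_t}(r_{i,t}-1)\sum_{a\leq t}w_{a,t}\,q_{a,t}(i)$. This is a multiple of $\ip{\bm v_t}{\bm r_t}-1=0$. The total wealth after round $b$ is thus $b$, and $w_{a,b+1}\leq b$. On the other hand, by concavity of the logarithm and Lemma~\ref{lem:lin},
\[
\log\ip{\bm u^{A_{a,t}}}{\bm r_t}=\log\big(\kappa_{a,t}\ip{\bm u^{A_t}}{\bm r_t}+1-\kappa_{a,t}\big)\geq\kappa_{a,t}\,\rho_t.
\]
Theorem~\ref{thm:growing}, applied to copy $a$, gives $\sum_{t=a}^b\kappa_{a,t}\,\rho_t\leq\log w_{a,b+1}+(|A_{a,b}|-1)\Lambda$, and $\log b\leq\Lambda$.
\end{proof}

\subsection{Regret for arbitrary active sets}

It remains to remove the multipliers $\kappa_{a,t}$. We do so by summation by parts, a common way to convert bounds on intervals into other guarantees \citep{mirror,anh}. The point is that an entry never decreases $\kappa_{a,t}$, so only departures have to be compensated.

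\begin{theorem}\label{thm:spec}
For arbitrary active sets, any $T\geq1$ and any $\bm u$, algorithm \scover{} satisfies, with the notations \eqref{eq:ED},
\[
L_T-L_T(\bm u)\leq\frac{\Lambda}{\eta}\,\min\Big\{3E_T+2D_T(\bm u),\ M_T\Big(1+\sum_{t=2}^T\theta_t\Big)\Big\}.
\]
It has a randomized implementation, polynomial in $t$, $M_t$ and $\log(1/\delta)$ at round $t$, for which these bounds hold with probability at least $1-\delta$ when $\Lambda$ is replaced by $\Lambda+1$.
\end{theorem}

\begin{proof}
\emph{Step 1: evolution of the multipliers.} For $a<t$, let $x=u(A_{t-1}\cap A_t)$, $y=u(A_t\setminus A_{t-1})$ and $U=u(A_{a,t-1})$. Since $x\leq U$ and $u(A_{a,t})\leq U+y$,
\begin{equation}\label{eq:kappa}
\kappa_{a,t}\geq\frac{x+y}{U+y}\geq\frac xU=(1-\theta_t)\,\kappa_{a,t-1}.
\end{equation}

\emph{Step 2: one interval.} Fix $1\leq\sigma\leq\tau\leq T$. Put $\alpha_\sigma=1$, and $\alpha_a=\theta_a$ for $\sigma<a\leq\tau$. For $\sigma\leq a\leq t\leq\tau$, let
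\[
c_{a,t}=\frac{\alpha_a}{\kappa_{a,t}}\prod_{s=a+1}^t(1-\theta_s).
\]
An induction on $t$ shows that $\sum_{a=\sigma}^tc_{a,t}\,\kappa_{a,t}=1$. By \eqref{eq:kappa}, $c_{a,t}$ is nonnegative and nonincreasing in $t$, and $c_{a,a}=\alpha_a$. Setting $c_{a,\tau+1}=0$ and using Proposition~\ref{prop:interval},
\begin{equation}\label{eq:phase}
\sum_{t=\sigma}^\tau\rho_t
=\sum_{a=\sigma}^\tau\sum_{b=a}^\tau(c_{a,b}-c_{a,b+1})\sum_{t=a}^b\kappa_{a,t}\,\rho_t
\leq\Lambda\sum_{a=\sigma}^\tau\alpha_a\,|A_{a,\tau}|.
\end{equation}
Taking $\sigma=1$ and $\tau=T$ gives the second term of the minimum.

\emph{Step 3: phases.} Let $\sigma_1=1$, and let $\sigma_{j+1}$ be the first $t\in(\sigma_j,T]$ with $\sum_{a=\sigma_j+1}^t\theta_a>1$. If there is none, set $\sigma_{j+1}=T+1$ and stop. Let $J_j=\{t\leq T:\sigma_j<t\leq\sigma_{j+1}\}$, $E^{(j)}=\sum_{t\in J_j}m_t$ and $D^{(j)}=\sum_{t\in J_j}\theta_t|A_t|$.

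Apply \eqref{eq:phase} with $\sigma=\sigma_j$ and $\tau=\sigma_{j+1}-1$. We have $\sum_a\alpha_a\leq2$ and $|A_{a,\tau}|\leq|A_a|+E^{(j)}$, so this phase contributes at most $\Lambda\,(|A_{\sigma_j}|+D^{(j)}+2E^{(j)})$. If $\sigma_{j+1}\leq T$, then $\sum_{t\in J_j}\theta_t>1$, and therefore
\[
|A_{\sigma_{j+1}}|\leq\min_{t\in J_j}|A_t|+E^{(j)}\leq D^{(j)}+E^{(j)}.
\]
The sets $J_j$ partition $\{2,\dots,T\}$, and $|A_{\sigma_1}|=m_1$. Summing over the phases gives the first term of the minimum.

Finally, implement copy $a$ by Proposition~\ref{prop:poly}, with failure probability $\delta/(2a^2)$. If no copy fails, Proposition~\ref{prop:interval} holds with $|A_{a,b}|\Lambda+1\leq|A_{a,b}|(\Lambda+1)$ on the right, and the argument above is unchanged.
\end{proof}

\section{Computational limits}
\label{sec:limits}

\subsection{Hardness of the benchmark}

In view of Theorem~\ref{thm:growing}, one might suspect that the growing experts problem is convex in some parametrization. The next result, proved in Appendix~\ref{ap:np}, shows that no tractable parametrization exists unless $\mathrm P=\mathrm{NP}$.

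\begin{theorem}\label{thm:np}
Fix $\eps\in(0,1)$. In the portfolio game with a growing set of $M_T\leq T^\eps$ experts and rational returns in $[1/2,2]$, it is NP-hard to compute $\inf_{\bm u}L_T(\bm u)$ with additive error at most $T^{1-\eps}$.
\end{theorem}

In this game, exponential weights under a prior $\pi$ on the weight vectors has loss $-\log\int e^{-L_T(\bm u)}\,\pi(d\bm u)$, which is at least $\inf_{\bm u}L_T(\bm u)$. If its regret were at most $T^{1-\eps}$, running it would solve the problem of Theorem~\ref{thm:np}. Algorithm \gcover{} escapes this obstruction because it competes with $\max W_{\bm R}$, which is only an upper bound on the wealth of the best comparator.

\subsection{The price of departures}

When heavy experts leave, the comparator moves to lighter ones, about which the past may say nothing. If few of the lighter experts matter, the learner faces a new sparse regression problem. To quantify its difficulty, we use the conjectured hardness of negatively spiked sparse PCA. Hypotheses of this form were put forward by \citet{bdt} and \citet{kkmr}, who support them with lower bounds for low-degree tests.

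\begin{assumption}\label{ass:pca}
Let $s=\lceil\sqrt d\,\rceil$ and $\xi_0=-1$, and let $(\xi_1,\dots,\xi_d)$ be uniform among the vectors of $\{-1,0,1\}^d$ with $s$ nonzero entries. For every fixed $\eps\in(0,1)$, no randomized polynomial-time test distinguishes the following two cases with error probabilities tending to $0$ as $d\to\infty$:
\begin{itemize}
\item \emph{null:} the input consists of $n=\lceil d^{1-\eps}\rceil$ independent draws from $\mathcal N(0,\bm I_{d+1})$;
\item \emph{spiked:} given $\bm\xi$, it consists of $n$ independent draws from $\mathcal N\big(0,(\bm I_{d+1}+(\log d)\,\bm\xi\bm\xi^\top)^{-1}\big)$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:depart}
Consider the square loss on $[-1,1]$ and the games in which $|A_1|=M$, $A_1\supseteq A_2\supseteq\cdots$, the active set changes at most $\sqrt M$ times, and $T\leq M^4$. Under Assumption~\ref{ass:pca}, for every $\eps>0$, no randomized polynomial-time algorithm has expected regret $O(M^{3/2-\eps})$ in all such games and against all $\bm u$.
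\end{theorem}

The proof is in Appendix~\ref{ap:depart}. In these games $E_T=M$ and $D_T(\bm u)\leq M^{3/2}$. Hence the term $D_T(\bm u)$ cannot be removed from Theorem~\ref{thm:spec}, nor divided by $M_T^{\eps}$.

\bigskip
\noindent{\bf\large Conclusion.\ }
Crediting new experts with the record of the best past mixture makes convex aggregation of a growing set as cheap, to leading order, as Cover's algorithm for a fixed set. Together with abstention, it yields an unweighted regret bound for specialists, in which the cost of departures is necessary under Assumption~\ref{ass:pca}. Two questions remain. We have not determined the optimal logarithmic factor when $M_T=T^{1-o(1)}$. And when $M$ experts may leave at $M$ different times, our results place the best efficient regret between about $M^{3/2}$ and $M^2$; closing this gap seems to require a better understanding of sparse regression with ill-conditioned designs.

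\begin{thebibliography}{99}

\bibitem[Assos et~al.(2026)]{assos}
A.~Assos, A.~Brahmbhatt, and E.~Hazan.
Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.

\bibitem[Buhai et~al.(2024)]{bdt}
R.-D. Buhai, J.~Ding, and S.~Tiegel.
Computational-statistical gaps for improper learning in sparse linear regression. In \emph{Conference on Learning Theory}, 2024.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{plg}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Cesa-Bianchi et~al.(2012)]{mirror}
N.~Cesa-Bianchi, P.~Gaillard, G.~Lugosi, and G.~Stoltz.
Mirror descent meets fixed share (and feels no regret). In \emph{Advances in Neural Information Processing Systems}, 2012.

\bibitem[Chernov and Vovk(2009)]{cv}
A.~Chernov and V.~Vovk.
Prediction with expert evaluators' advice. In \emph{Algorithmic Learning Theory}, 2009.

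\bibitem[Cover(1991)]{cover}
T.~M. Cover.
Universal portfolios. \emph{Mathematical Finance}, 1(1):1--29, 1991.

\bibitem[Cover and Ordentlich(1996)]{co96}
T.~M. Cover and E.~Ordentlich.
Universal portfolios with side information. \emph{IEEE Transactions on Information Theory}, 42(2):348--363, 1996.

\bibitem[Devaine et~al.(2013)]{devaine}
M.~Devaine, P.~Gaillard, Y.~Goude, and G.~Stoltz.
Forecasting electricity consumption by aggregating specialized experts. \emph{Machine Learning}, 90(2):231--260, 2013.

\bibitem[Dyer et~al.(1991)]{dfk}
M.~Dyer, A.~Frieze, and R.~Kannan.
A random polynomial-time algorithm for approximating the volume of convex bodies. \emph{Journal of the ACM}, 38(1):1--17, 1991.

\bibitem[Freund et~al.(1997)]{fss}
Y.~Freund, R.~E. Schapire, Y.~Singer, and M.~K. Warmuth.
Using and combining predictors that specialize. In \emph{ACM Symposium on Theory of Computing}, 1997.

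\bibitem[Gofer et~al.(2013)]{gofer}
E.~Gofer, N.~Cesa-Bianchi, C.~Gentile, and Y.~Mansour.
Regret minimization for branching experts. In \emph{Conference on Learning Theory}, 2013.

\bibitem[Hazan and Seshadhri(2009)]{hs09}
E.~Hazan and C.~Seshadhri.
Efficient learning algorithms for changing environments. In \emph{International Conference on Machine Learning}, 2009.

\bibitem[Hazan et~al.(2007)]{hak}
E.~Hazan, A.~Agarwal, and S.~Kale.
Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192, 2007.

\bibitem[J\'ez\'equel et~al.(2022)]{jog}
R.~J\'ez\'equel, D.~M. Ostrovskii, and P.~Gaillard.
Efficient and near-optimal online portfolio selection. arXiv:2209.13932, 2022.

\bibitem[Kalai and Vempala(2002)]{kv}
A.~Kalai and S.~Vempala.
Efficient algorithms for universal portfolios. \emph{Journal of Machine Learning Research}, 3:423--440, 2002.

\bibitem[Kanade and Steinke(2014)]{ks}
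V.~Kanade and T.~Steinke.
Learning hurdles for sleeping experts. \emph{ACM Transactions on Computation Theory}, 6(3), 2014.

\bibitem[Kannan et~al.(1997)]{kls}
R.~Kannan, L.~Lov\'asz, and M.~Simonovits.
Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. \emph{Random Structures and Algorithms}, 11(1):1--50, 1997.

\bibitem[Kelner et~al.(2024)]{kkmr}
J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi.
Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. In \emph{Conference on Learning Theory}, 2024.

\bibitem[Kleinberg et~al.(2010)]{kleinberg}
R.~Kleinberg, A.~Niculescu-Mizil, and Y.~Sharma.
Regret bounds for sleeping experts and bandits. \emph{Machine Learning}, 80:245--272, 2010.

\bibitem[Luo and Schapire(2015)]{anh}
H.~Luo and R.~E. Schapire.
Achieving all with no parameters: AdaNormalHedge. In \emph{Conference on Learning Theory}, 2015.

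\bibitem[Mourtada and Maillard(2017)]{mm}
J.~Mourtada and O.-A. Maillard.
Efficient tracking of a growing number of experts. In \emph{Algorithmic Learning Theory}, 2017.

\bibitem[Ordentlich and Cover(1998)]{oc98}
E.~Ordentlich and T.~M. Cover.
The cost of achieving the best portfolio in hindsight. \emph{Mathematics of Operations Research}, 23(4):960--982, 1998.

\bibitem[Orlitsky and Santhanam(2004)]{os04}
A.~Orlitsky and N.~P. Santhanam.
Speaking of infinity. \emph{IEEE Transactions on Information Theory}, 50(10):2215--2230, 2004.

\bibitem[Schaefer(1978)]{schaefer}
T.~J. Schaefer.
The complexity of satisfiability problems. In \emph{ACM Symposium on Theory of Computing}, 1978.

\bibitem[Shayestehmanesh et~al.(2019)]{dying}
H.~Shayestehmanesh, S.~Azami, and N.~A. Mehta.
Dying experts: efficient algorithms with optimal regret bounds. In \emph{Advances in Neural Information Processing Systems}, 2019.

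\bibitem[Zhang et~al.(2026)]{zhang26}
Y.-J. Zhang, Y.-X. Wang, P.~Zhao, and K.~Jamieson.
Universal dynamic portfolios. arXiv:2609.34643, 2026.

\end{thebibliography}

\appendix

\section{Proofs of Lemma~\ref{lem:lin} and Proposition~\ref{prop:cover}}
\label{ap:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Let $\phi(\bm p)=e^{\eta(\ell_t(\bm v_t)-\ell_t(\bm p))}$, a positive concave function with $\phi(\bm v_t)=1$. For $h\in(0,1]$, concavity and the subgradient inequality give
\[
1+h\,(\phi(\bm p)-1)\leq\phi\big(\bm v_t+h(\bm p-\bm v_t)\big)\leq e^{\eta h\ip{\bm g_t}{\bm v_t-\bm p}}.
\]
Subtracting $1$, dividing by $h$ and letting $h\to0$ yields $\phi(\bm p)\leq1+\eta\ip{\bm g_t}{\bm v_t-\bm p}=\ip{\bm p}{\bm r_t}$. Taking $\bm p=\bm e_i$ shows that $r_{i,t}>0$. The identity $\ip{\bm v_t}{\bm r_t}=1$ is immediate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
The first claim follows from \eqref{eq:cover}. For the second, $W_{\bm R}$ is a nonnegative combination of monomials $\prod_ip_i^{n_i}$ with $\sum_in_i=T$. Such a monomial has integral $\prod_in_i!/(T+M-1)!$. It is at most $\prod_in_i!/T!$ on $\pr_M$, because multinomial probabilities are at most $1$.
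\end{proof}

\section{Proof of Proposition~\ref{prop:poly}}
\label{ap:poly}

We approximate the universal portfolio by sampling, as \citet{kv} do. We use the following fact \citep{dfk,kls}. Suppose that a convex body in $\R^n$ is given by a membership test, together with a ball inside it and a ball containing it. Then one can draw a point whose law is within total variation $\gamma$ of uniform, in time polynomial in $n$, $1/\gamma$ and the ratio of the radii.

Consider round $t$, let $\eps_t=1/(8t^2)$, and let $M$ be the current number of columns. If $M=1$ there is nothing to compute. Rescaling a row changes neither $\bm q(\bm R)$ nor the ratios of the values of $W_{\bm R}$. So we may assume that the largest entry of each row is $1$, which gives $(\bm R\bm p)_s\geq\min_ip_i$.

\emph{The maximizer.} Mixing any $\bm p$ with the uniform vector, the latter having weight $\eps_t/(2t)$, decreases $\log W_{\bm R}$ by at most $\eps_t$. It is therefore enough to maximize over $\{\bm p:\min_ip_i\geq\eps_t/(2tM)\}$. On this set, $\log W_{\bm R}$ is concave and its partial derivatives are at most $2t^2M/\eps_t$. Projected gradient ascent thus finds in polynomial time a point $\bm p^\star$ satisfying the hypothesis of Lemma~\ref{lem:hindsight} with $\eps=2\eps_t$.

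\emph{The average.} Consider the polytope
\[
K=\{(\bm p,\bm z):\bm p\in\pr_M,\ 0\leq z_s\leq(\bm R\bm p)_s\text{ for every row }s\},
\]
in the coordinates $(p_2,\dots,p_M,\bm z)$. Under the uniform law on $K$, the density of $\bm p$ is proportional to $W_{\bm R}$, so its mean is $\bm q(\bm R)$. The polytope lies in the unit cube. It contains the ball of radius $1/(4M^2)$ centered at $p_i=1/M$, $z_s=1/(4M)$, since on this ball $p_i\geq1/(2M)\geq z_s\geq0$ for all $i$ and $s$.

Draw independent points with $\gamma=\eps_t/(2M)$, and let $\tilde{\bm q}$ be the average of their $\bm p$-components. By Hoeffding's inequality, polynomially many points ensure $\|\tilde{\bm q}-\bm q(\bm R)\|_\infty\leq\eps_t/M$, except with probability $\delta/(2t^2)$ conditionally on the past. Output $\bm q_t=(1-\eps_t)\tilde{\bm q}+\eps_t\bm1/M$. Outside the exceptional event, $\bm q_t\geq(1-\eps_t)\,\bm q(\bm R)$ coordinatewise.

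With probability at least $1-\delta$, no exceptional event ever occurs. In the proof of Theorem~\ref{thm:growing}, round $t$ then costs an additional $2\eps_t-\log(1-\eps_t)\leq4\eps_t$, and $\sum_t4\eps_t=\pi^2/12<1$. \qed

\section{Proof of Theorem~\ref{thm:newton}}
\label{ap:newton}

Let $\bm p$ be $\bm u$ renormalized over the experts inserted so far. We follow the potential $\|\bm p-\bm v\|_{\bm H}^2$, which is initially $0$.

\emph{Entries.} Denote by primes the values after \eqref{eq:insert}. We have $\|(\bm x,\lambda)\|_{\bm H'}^2=\|\bm x+\lambda\bm v\|_{\bm H}^2+\lambda^2$ for all $\bm x$ and $\lambda$. Hence $\bm H'$ is positive definite, and $\det\bm H'=\det\bm H$. The comparator becomes $\bm p'=((1-\lambda)\bm p,\lambda)$ for some $\lambda\in[0,1]$, so
\[
\|\bm p'-\bm v'\|_{\bm H'}^2=(1-\lambda)^2\|\bm p-\bm v\|_{\bm H}^2+\lambda^2\leq\|\bm p-\bm v\|_{\bm H}^2+1.
\]

\emph{Rounds.} Denote by primes the values after the update of round $t$. We have $|z_i|\leq G$ and $\ip{\bm z}{\bm v}=0$. Let $x=\ip{\bm z}{\bm p}\in(-1,G]$. Lemma~\ref{lem:lin} gives $\eta(\ell_t(\bm v)-\ell_t(\bm p))\leq\log(1+x)\leq x-\beta x^2/2$. Since projection does not increase the distance to $\bm p$,
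\[
\|\bm p-\bm v'\|_{\bm H'}^2\leq\|\bm p-\bm v\|_{\bm H}^2+\beta x^2-2x+\bm z^\top(\bm H')^{-1}\bm z.
\]
Moreover, $\beta\,\bm z^\top(\bm H')^{-1}\bm z=1-\det\bm H/\det\bm H'\leq\log(\det\bm H'/\det\bm H)$.

Summing over entries and rounds, we get $2\eta\,(L_T-L_T(\bm u))\leq M_T-1+(1+G)\log\det\bm H$ for the final matrix $\bm H$. An entry increases the largest diagonal coefficient of $\bm H$ by at most $1$, since $\bm v^\top\bm H\bm v\leq\max_iH_{ii}$. A round increases it by at most $\beta G^2\leq G$. Hadamard's inequality gives $\det\bm H\leq(M_T+GT)^{M_T}$, which proves the bound. The running time is obtained by maintaining $\bm H^{-1}$ with the block inversion and Sherman--Morrison formulas. \qed

\section{Proof of Theorem~\ref{thm:np}}
\label{ap:np}

We reduce from the following NP-complete problem \citep{schaefer}: given $n$ Boolean variables and a list of triples of variables, is there an assignment with exactly one true variable in each triple? Let
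\[
M=2n+1,\qquad h=\frac1{n+1},\qquad\gamma=\frac{h^2}{200},\qquad\Delta=\frac{\gamma h^2}2,\qquad N=\Big\lceil\frac{8(n+1)}{\Delta^2}\Big\rceil.
\]
We normalize comparators so that $\sum_{i=1}^Mu_i=1$, and write $U_i=u_1+\dots+u_i$. The wealth of $\bm u$ is $e^{-L_T(\bm u)}$.

\emph{The game.} For $i=2,\dots,M$, there is one round with active set $\{1,\dots,i\}$, in which expert $i$ has return $1$ and the others have return $2$. It multiplies the wealth of $\bm u$ by $1+U_{i-1}/U_i$. The rounds $i=2j$ and $i=2j+1$ together multiply it by
\begin{equation}\label{eq:gadget}
2+2\,\frac{U_{2j-1}}{U_{2j+1}}-\frac{u_{2j}\,u_{2j+1}}{U_{2j}\,U_{2j+1}}\ \leq4.
\end{equation}
Next, consider the equations $U_{2j-1}=jh$ for $1\leq j\leq n$, and $\sum_{j\in C}u_{2j}=h$ for each triple $C$. Each has the form $\ip{\bm a}{\bm u}=b$ with $\bm a\in\{0,1\}^M$ and $b\in[0,1]$. For each equation, add $N$ pairs of rounds with all experts active and returns $1\pm(a_i-b)/2$. They multiply the wealth by $(1-(\ip{\bm a}{\bm u}-b)^2/4)^N$. Finally, let $V=\sum_{j=1}^n\log(2+2j/(j+1))$.

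\emph{If an assignment exists,} take $u_1=h$, and $(u_{2j},u_{2j+1})=(h,0)$ or $(0,h)$ according to whether variable $j$ is true or false. All equations hold and the log-wealth is $V$. By continuity, the supremum over positive $\bm u$ is at least $V$.

\emph{If no assignment exists,} we show that every $\bm u$ has log-wealth at most $V-\gamma$. If some equation is violated by more than $\Delta$, the log-wealth is at most $n\log4-2(n+1)<V-\gamma$. Otherwise $U_{2j-1}/U_{2j+1}\leq j/(j+1)+2\Delta/h$ for each $j$. By \eqref{eq:gadget}, the log-wealth is then at most
\[
V+\frac{2n\Delta}h-\frac14\sum_{j=1}^nu_{2j}\,u_{2j+1}\ \leq\ V+\gamma-\frac14\sum_{j=1}^nu_{2j}\,u_{2j+1}.
\]
Suppose that $\min(u_{2j},u_{2j+1})\leq h/5$ for all $j$. As $|u_{2j}+u_{2j+1}-h|\leq2\Delta\leq h/100$, each $u_{2j}/h$ is within $0.21$ of $0$ or $1$. After rounding, the sum over each triple is an integer within $0.64$ of $1$, so we have found an assignment, a contradiction. Hence $u_{2j}u_{2j+1}\geq h^2/25=8\gamma$ for some $j$, and the log-wealth is at most $V-\gamma$.

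The game has polynomial length. Repeating each round $K$ times multiplies both the length $T$ and the gap $\gamma$ by $K$. For a large enough polynomial $K$, the gap exceeds $3T^{1-\eps}$ and $M\leq T^\eps$. \qed

\section{Proof of Theorem~\ref{thm:depart}}
\label{ap:depart}

Suppose that such an algorithm exists for some $\eps\in(0,1)$. We build a test that contradicts Assumption~\ref{ass:pca} with $n=\lceil d^{1-\eps/2}\rceil$. As in \citet{bdt} and \citet{kkmr}, the learner is asked to predict one coordinate of a sample from the others. Let $M=4d$, $k=\lfloor d/s\rfloor$, $B=\lfloor d^2/32\rfloor$ and $T=knB$. For large $d$, we have $k\leq\sqrt M$ and $T\leq M^4$, and the assumed regret is $o(kn)$. We write $[x]$ for $x$ clipped to $[-1,1]$.

\emph{The game.} There are $2d$ indices, and each index $i$ carries two experts $(i,+1)$ and $(i,-1)$. The game has $k$ epochs. Each epoch uses an independent spiked instance, whose coordinates $1,\dots,d$ are identified with the first $d$ indices that are still active. Each of its $n$ samples $(X_0,\dots,X_d)$ produces a block of $B$ rounds. In this block:
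\begin{itemize}
\item expert $(i,\pm1)$ predicts $\pm[sX_i/d]$, and the experts of the unused indices predict $0$;
\item the signals $y_t\in\{-1,1\}$ are drawn independently, with mean $\zeta_t=[X_0/d]$.
\end{itemize}
At the end of the epoch, the experts of the $s$ indices with $\xi_i\neq0$ leave. Since $ks\leq d$, at least $d$ indices always remain.

\emph{The comparator.} Give weight $d^{-4e}$ to the $s$ experts $(i,\xi_i)$ with $\xi_i\neq0$ in epoch $e$, and weight $d^{-4(k+1)}$ to all experts that are never selected in this way. During epoch $e$, the heavier experts have left, and the lighter ones have total share $O(d^{-3})$. All coordinates have variance at most $1$, so clipping occurs with probability $e^{-\Omega(d)}$. In its absence, the comparator predicts $x_t(\bm u)=\frac1d\sum_{i\geq1}\xi_iX_i+O(d^{-3})$. In the spiked model,
\[
\E\Big(\sum_{i\geq1}\xi_iX_i-X_0\Big)^2=\frac{s+1}{1+(s+1)\log d}\leq\frac1{\log d}.
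\]
Hence $\E\sum_t(x_t(\bm u)-\zeta_t)^2=o(T/d^2)=o(kn)$.

Given the Gaussian instances and the history up to the choice of $x_t$, the signal $y_t$ has mean $\zeta_t$. The expected regret therefore equals $\E\sum_t(x_t-\zeta_t)^2-\E\sum_t(x_t(\bm u)-\zeta_t)^2$. Let $S_e$ be the sum of $(x_t-\zeta_t)^2$ over epoch $e$. We have shown that
\begin{equation}\label{eq:small}
\frac1k\sum_{e=1}^k\E\,S_e=o(n).
\end{equation}

\emph{The test.} Draw $e$ uniformly in $\{1,\dots,k\}$. Run the algorithm on $e-1$ epochs generated by the test itself, then on one epoch built from the input. This does not require the spike of the input, which would only be needed for the departures after epoch $e$. Answer ``spiked'' if $S_e\leq n/1000$. In the spiked case, the answer is correct with probability $1-o(1)$, by \eqref{eq:small} and Markov's inequality.

In the null case, consider a block of epoch $e$, and condition on the past and on $X_1,\dots,X_d$. With probability more than $1/4$, we have $|X_0|\in[1,2]$. Given such a value of $|X_0|$, the sign of $X_0$ is uniform. Writing $\zeta=|X_0|/d$, the Kullback--Leibler divergence between the two possible laws of the $B$ signals is
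\[
B\,\zeta\log\frac{1+\zeta}{1-\zeta}\leq3B\zeta^2\leq\frac38
\]
for large $d$. By Pinsker's inequality, their total variation distance is below $1/2$. So the average $\bar x$ of the predictions in the block satisfies $\bar xX_0\leq0$ with probability at least $1/4$. In that event, the block contributes at least $B\zeta^2\geq1/33$ to $S_e$.

Each of the $n$ blocks thus contributes at least $1/33$ with conditional probability at least $1/16$. Since $33\cdot16<1000$, Azuma's inequality shows that $S_e>n/1000$ with probability $1-o(1)$. The test is correct in both cases, which is the desired contradiction. \qed

\section{Information-theoretic bounds and optimality}
\label{ap:info}

\paragraph{Lower bound.}
A fixed set of experts is a special case of a growing one. For a fixed set, the minimax regret of the portfolio game equals the worst-case redundancy of i.i.d.\ sources on $M$ letters \citep{oc98}. This is $(1+o(1))\frac{M-1}2\log\frac TM$ when $2\leq M=o(T)$ \citep{os04}. Comparing with \eqref{eq:ov1} gives the optimality claims of Section~\ref{sec:overview}.

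\paragraph{Upper bound with unlimited computation.}
Let the sets $A_t$ be arbitrary subsets of $\{1,\dots,M\}$, with $M\geq2$ and $T$ known. We show that regret $O(\frac M\eta\log(MT))$ is achievable. Let $K=MT$ and $J=\lceil K\log K\rceil$. Given $\bm u$, sort its coordinates in decreasing order, and round the ratio of each coordinate to the next one down to the grid $\{e^{j/K}:0\leq j\leq J\}$. Up to scaling, the result $\bm w$ takes at most $M!\,(J+1)^{M-1}$ values.

For all $i$ and $j$, we have $w_j/w_i\leq e^{1/T}u_j/u_i+1/K$. Indeed, if $j$ precedes $i$, then rounding decreases the ratio. If $j$ follows $i$, then either one of the intermediate ratios was rounded to $e^{J/K}\geq K$, or each of them changed by a factor at most $e^{1/K}$. Summing over $j\in A$, for $i\in A$, gives
\[
\frac1{w^A_i}\leq\frac{e^{1/T}}{u^A_i}+\frac1T\leq\frac{e^{2/T}}{u^A_i}.
\]
Thus $\bm w^A$ is a mixture in which $\bm u^A$ has weight $e^{-2/T}$, and Assumption~\ref{ass:exp} yields $L_T(\bm w)\leq L_T(\bm u)+2/\eta$. Exponential weights over $N$ forecasters has regret at most $\frac1\eta\log N$ under Assumption~\ref{ass:exp} \citep[Chapter~3]{plg}. Applying it to all possible $\bm w$ gives regret at most $\frac1\eta\{2+\log M!+(M-1)\log(J+1)\}$, as claimed.

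\end{document}
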